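# Near-Optimal Robot Policies When Human Adaptation Transfers Across Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who watches a robot attempt one action often learns something about its other actions. Nikolaidis, Nath, Procaccia and Srinivasa computed optimal robot policies for a repeated collaborative game without such transfer, and proposed graphical models of adaptation as the next step. We let each robot action teach the human an arbitrarily correlated random set of responses to any of the robot's actions. We assume that rewards are nonnegative, that the distribution of this set depends only on the action played, and that the human always uses the best response she has learned.

Suppose the robot observes what she has learned. For every model that admits efficient exact inference, we compute a policy with a $1-\varepsilon$ fraction of the optimal reward, in time $f(\varepsilon)$ times a fixed polynomial in the size of the game and the number of rounds. For bounded rewards, a sampler for the model suffices for an additive guarantee. The function $f$ is a tower of exponentials of height $O(1/\varepsilon)$, and we prove that height $(1/\varepsilon)^{\Omega(1)}$ is necessary unless FPT = W[1]. A simple dynamic program obtains half of the optimum, while exact planning is PSPACE-complete. If the robot sees only the human's responses, no constant factor is achievable in polynomial time unless P = NP.

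## 1. Introduction

People who begin working with a robot rarely know what it can do. They find out by watching it, so every robot action both advances the task and changes how the human will act later.

Nikolaidis et al. [1] modeled this tradeoff as a repeated game with a shared reward matrix. The robot plays a row, the human responds, and with probability $\alpha$ she learns that row. When the robot observes her learning, an optimal policy keeps playing the first row that she learns. This structure gives a polynomial-time algorithm.

For example, in their table-clearing task the robot stalls while lifting a full bottle, and the user learns to empty the bottle first. Now put a full pitcher on the table. The same user may decide to empty the pitcher too, although the robot has never touched it. A cheap failure has taught her about an expensive one. Furthermore, once she supports the robot with the pitcher, the robot can use that action, at full reward, to teach her something else. Experiments show that such transfer occurs: even a robot's speech changes what people expect of its physical abilities [2].

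The conclusion of [1] proposes to capture these effects with probabilistic graphical models and to find efficient algorithms for them. The difficulty is that a learned action is now valuable both for its reward and for what it teaches. The robot appears to need the entire set of things that the human knows, and there are exponentially many such sets.

We let each robot action draw a *lesson*, a random set of entries of the reward matrix. Its distribution is arbitrary, but depends only on the action. Rewards are nonnegative, the human does not forget, and she uses the best response she knows.

Our main result is that **if the robot observes what the human has learned, near-optimal planning takes polynomial time for any fixed accuracy, whatever the pattern of transfer** (Theorem 2). Given efficient exact inference for the lesson distributions, we obtain a $1-\varepsilon$ fraction of the optimal reward, and the degree of the polynomial does not depend on $\varepsilon$. Given only samples, and rewards in $[0,1]$, we lose at most $\varepsilon$ per round. The reason is structural: *chains of teaching longer than $k$ are worth at most a $1/(k+1)$ fraction of the reward* (Lemma 1). The case $k=1$ gives a simple dynamic program that earns half of the optimum (Corollary 1).

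We also show that the form of this result cannot be substantially improved. Even when actions are taught independently of one another, exact planning is PSPACE-complete (Theorem 3). The running time of our scheme has a factor that is a tower of exponentials of height $O(1/\varepsilon)$, and a tower of polynomial height is necessary unless FPT = W[1] (Theorem 4). Finally, if lessons are correlated and the robot sees only the human's responses, every constant-factor approximation is NP-hard (Theorem 1).

## 2. Relevant Work

The closest work is [1], which replaced the assumption that the human adopts the robot's whole policy [3] with row-by-row learning. Its partial adaptation model and its complete adaptation baseline are both special cases of ours. In assistance games [4, 5] the information is on the other side, since the human knows the reward and the robot learns it.

Rewards that improve with use are studied as rising bandits [6]. Genalti et al. [7] let a pull advance all neighboring arms in a graph. They prove that planning is NP-hard, and solve it for disjoint unions of cliques. Their expected rewards evolve deterministically. Han et al. [8] order concepts for a student who must master all of them, one at a time. They prove NP-hardness under transfer and identify tractable subclasses. By contrast, we place no condition on the transfer graph, and one action may teach many things at once.

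Lott and Teneketzis [9] study a similar process in wireless routing, where a broadcast reaches a random set of nodes that can then broadcast in turn. They prove that an index policy is optimal in the stationary problem, which has no deadline. Theorem 3 shows that a finite horizon changes the picture. Fu et al. [10] give approximation schemes for finite-horizon programs that track a nondecreasing value from a small ordered set. Our state is an arbitrary subset of entries.

We draw on several known techniques. Lemma 1 applies Baker's shifting argument [11] to the random forest that records what taught what. The coloring in Section 6.2 is a form of approximate model reduction [12], and accounting for rare large rewards through their expectation is standard [10]. Theorem 4 combines the idea of Frick and Grohe [13], iterating an exponentially shorter encoding, with fingerprints modulo primes [14]. Theorem 3 uses a game against nature [15], and Theorem 1 uses a product argument in the spirit of [16].

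## 3. Formal Model

The robot has $m$ actions, called rows, and the human has $n$. Each entry $e\in[m]\times[n]$ has a rational reward $r_e\ge0$, shared by both players. Each row $a$ has a *default* entry $d_a$, which is the human's response under her initial beliefs. It also has a distribution $D_a$ over sets of entries.

The human's state is the set $K_t$ of entries she knows, with $K_1=\{d_1,\dots,d_m\}$. Round $t\in[T]$ proceeds as follows.

- The robot plays a row $a_t$.
- The human uses the best entry of that row in $K_t$, with ties broken by a fixed rule. The team receives its reward.
- A fresh lesson $S_t\sim D_{a_t}$ is drawn, and $K_{t+1}=K_t\cup S_t$.

Let $U(\pi)$ be the expected total reward of a policy $\pi$, and let $\mathrm{OPT}=\max_\pi U(\pi)$. The *size* of a game is the length of its description, with $T$ in unary. Logarithms are binary, and $\mathrm{tow}(x)$ is a tower of $\lceil x\rceil$ twos.

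A *$\beta$-approximation* consists of a policy $\pi$ and a number $v$ with $\beta\,\mathrm{OPT}\le v\le U(\pi)$. Our lower bounds apply to computing $v$ alone.

## 4. Approach

As in [1], we distinguish two settings.

**Full observability.** The robot sees $K_t$ before round $t$. This extends model $\mathbf{M_2}$ of [1].

**Partial observability.** The robot sees only the entries that the human uses. This extends model $\mathbf{M_3}$.

We also distinguish two ways of accessing the lesson distributions.

**Exact access.** For any row $a$ and set of entries $I$, the probability $\Pr_{S\sim D_a}[S\cap I=\emptyset]$ can be computed in polynomial time. Examples are explicit lists of lessons and discrete Bayesian networks of bounded treewidth.

**Sampling access.** We can draw from each $D_a$ in polynomial time. This covers Bayesian networks of any structure.

The simplest model is *independent transfer*: playing $a$ teaches the best entry of each row $b$ independently, with probability $\alpha_{ab}$. We then say that $b$ is *learned*. This model admits exact access. The partial adaptation model of [1] has $\alpha_{aa}=\alpha$ and all other probabilities zero.

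Section 5 shows that partial observability leads to an intractable problem. Section 6 gives the algorithm for full observability, and Section 7 gives the corresponding lower bounds.

## 5. Theory: Partial Observability

**Theorem 1.** *Under partial observability, with lessons listed explicitly, computing a $\beta$-approximation is NP-hard for every constant $\beta>0$.*

The idea is that the human has learned one valuable row, and the robot must work out which one from her responses to other rows.

We use the following result of Feige [17, Theorem 5.3 and its proof]; see also [18]. The input is an integer $\kappa$ and a family of subsets of a set $\Omega$, each of size $|\Omega|/\kappa$. It is NP-hard to distinguish the case where $\kappa$ of the sets partition $\Omega$ from the case where any $\kappa$ of them cover at most $2/3$ of $\Omega$.

*Proof.* Fix a large constant $c$ divisible by 100. We may assume that $\kappa$ exceeds any given constant, since otherwise exhaustive search is polynomial. Let $T=0.54c\kappa$ and $b=\lceil2\log T\rceil$.

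A *scenario* consists of elements $u_1,\dots,u_c\in\Omega$ and strings $z_1,\dots,z_c\in\{0,1\}^b$. All default rewards are zero, and there are three kinds of rows.

- There is a *test row* $(i,A,j)$ for each $i\in[c]$, each set $A$ of the family, and each $0\le j\le b$. It pays $1/T$ when learned. A scenario teaches it if $u_i\in A$ and either $j=0$ or bit $j$ of $z_i$ is one.
- There is a *prize row* for each string in $\{0,1\}^{bc}$. It pays 1 when learned. A scenario teaches only the prize row $(z_1,\dots,z_c)$.
- There is one *demonstration row*. With probability $T^{-2}$ it teaches the lesson of a uniformly random scenario, and otherwise nothing.

No other row teaches anything. For fixed $c$, the game has polynomial size.

*Case 1: a partition exists.* The robot demonstrates for $T/54$ rounds. With probability at least $1/(108T)$, exactly one scenario is drawn. For each $i$, the robot then tests the sets of the partition until it finds the one containing $u_i$, and reads $z_i$ with $b$ more tests.

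The $c$ search lengths are independent and uniform on $[\kappa]$. By symmetry, with probability at least $1/2$ all the tests take at most $c(\kappa+1)/2+cb\le0.52c\kappa$ rounds. At least $T/54$ rounds then remain for the prize. Hence
$$\mathrm{OPT}\ge\frac1{108T}\cdot\frac12\cdot\frac T{54}>10^{-5}.$$

*Case 2: any $\kappa$ sets cover at most $2/3$ of $\Omega$.* Two or more scenarios are drawn with probability at most $T^{-2}$, so suppressing all but the first changes the value by at most $1/T$. A first scenario is drawn with probability at most $1/T$, and test rows pay at most 1 in total. Therefore $\mathrm{OPT}\le2/T+\rho$, where $\rho$ is the largest probability of playing the correct prize row within $T$ rounds against one uniform scenario.

To bound $\rho$, let every prize row appear unlearned. This changes nothing before the first correct guess. Call coordinate $i$ *open* once the robot has played a row $(i,A,j)$ with $u_i\in A$, and reveal $u_i$ and $z_i$ at that moment. A guess made while some coordinate is closed is correct with probability at most $2^{-b}$. Thus
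$$\rho\le 1/T+\Pr[\text{all coordinates open within }T\text{ rounds}].$$

Given the history, the closed $u_i$ are independent. Each is uniform on the set $\Omega_i$ left uncovered by the tests of coordinate $i$. Let $\lambda=1/100$ and $\gamma=e^{-\lambda/\kappa}$. For nonempty $\Omega'\subseteq\Omega$, let $\phi(\Omega')$ be the supremum of $\mathbb E[\gamma^X]$ over sequences of sets from the family. Here $X$ is the position of the first set containing a uniform element of $\Omega'$, and $\gamma^\infty=0$.

If $A$ covers a fraction $p$ of $\Omega'$, then starting with $A$ shows that
$$\phi(\Omega')\ge\gamma\big(p+(1-p)\phi(\Omega'\setminus A)\big).$$
So $\gamma^t\prod_{i\text{ closed}}\phi(\Omega_i)$ is a supermartingale, and all coordinates open with probability at most $\gamma^{-T}\phi(\Omega)^c$.

For $\Omega'=\Omega$, every sequence has $\Pr[X>\ell]\ge\max(1-\ell/\kappa,\,1/3)$ for $\ell<\kappa$. Summing gives $\mathbb E\min(X,\kappa)\ge5\kappa/9$. Since $e^{-\lambda x}\le1-\lambda x+\lambda^2/2$ on $[0,1]$, we get
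$$\gamma^{-T}\phi(\Omega)^c\le\exp\!\big(c\,(0.54\lambda-5\lambda/9+\lambda^2/2)\big)\le e^{-c/10^4}.$$
Hence $\mathrm{OPT}\le3/T+e^{-c/10^4}$. This is below $10^{-5}\beta$ for large $c$, so a $\beta$-approximation separates the two cases. ∎

## 6. Theory: Full Observability

From now on the robot observes $K_t$. It will help to allow each row a *slope* $s_a\ge0$, meaning that playing $a$ in round $t$ pays an extra $s_a(T-t)/T$. Ordinary games have zero slopes. In Section 6.3, slopes will stand in for rare large rewards.

### 6.1 Short Chains of Teaching

We define a *depth-$k$ game*, in which the robot gets credit only for short chains of teaching. The robot holds *tokens* $(e,j)$, where $e$ is an entry and $j\in\{0,\dots,k\}$ is a level. It starts with all tokens $(d_a,j)$, and tokens are never used up.

In each round the robot picks a token $(e,j)$ and receives $r_e$, plus the slope payment of the row of $e$. A lesson $S$ is drawn from that row's distribution and shown to the robot. If $j\ge1$, the robot gains the tokens $(e',j-1)$ for all $e'\in S$. Let $\mathrm{OPT}_k$ be the optimal value of this game.

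**Lemma 1.** *For every game, with or without slopes, and every $k\ge1$,*
$$\mathrm{OPT}_k\ge\frac k{k+1}\,\mathrm{OPT}.$$

A row teaches the same lessons whether or not the human responds well to it. The robot can therefore restart a chain at any point by settling for the default reward. We restart once in every $k+1$ links, at a random offset.

*Proof.* Fix an optimal policy $\pi$. We simulate it in the depth-$k$ game, keeping track of the sets $K_t$ and giving each known entry a label in $\{0,\dots,k\}$. Draw $\theta$ uniformly from this set, and label all default entries $\theta$.

Suppose that in round $t$ the policy $\pi$ plays row $a_t$ and the human would use entry $e_t$, whose label is $j$. If $j<k$, we play the token $(e_t,j)$. If $j=k$, we play $(d_{a_t},k)$. In both cases the lesson $S_t$ has distribution $D_{a_t}$. We give each entry of $S_t\setminus K_t$ the label $j-1$ modulo $k+1$.

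The simulation is legal, because we hold $(e,j)$ whenever $e$ has a label $j<k$. This is true for default entries. Any other such entry was labeled in a round in which we played a token of level $j+1$, and that round gave us $(e,j)$.

The simulated trajectory is distributed as under $\pi$ and is independent of $\theta$. The label of $e_t$ is $\theta$ minus a number determined by the trajectory, modulo $k+1$. So, given the trajectory, it equals $k$ with probability $1/(k+1)$. In that event we receive a nonnegative reward, and otherwise we receive the same reward as $\pi$. Summing over rounds proves the lemma. ∎

The case $k=1$ already gives an algorithm. Consider a game without slopes. Let $Y_a$ be the largest reward in a lesson drawn from $D_a$, or zero if the lesson is empty. Its distribution can be computed under exact access. Define $F_{T+1}=0$ and
$$F_t(y)=\max\Big\{y+F_{t+1}(y),\ \max_a\big(r_{d_a}+\mathbb E\,F_{t+1}(\max(y,Y_a))\big)\Big\}.\tag{1}$$

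**Corollary 1.** *Under full observability, given the distributions of the $Y_a$, a $1/2$-approximation with $v=\mathrm{OPT}_1$ can be computed in $O(mVT)$ arithmetic operations, where $V$ is the number of distinct rewards.*

*Proof.* In the depth-1 game, all acquired tokens have level zero, so only the best of their rewards matters. Hence $\mathrm{OPT}_1=F_1(\max_a r_{d_a})$.

In the real game, let $y$ be the best reward in $K_t$, and follow the maximizer in (1). That is, play either the row of the best known entry or the row $a$. Both the reward and the next value of $y$ are at least those assumed in (1), and $F_t$ is nondecreasing. By backward induction this policy earns at least $\mathrm{OPT}_1\ge\mathrm{OPT}/2$. For each $t$ and $a$, prefix sums give the expectations for all $y$ in $O(V)$ operations. ∎

Without transfer, replaying a learned row teaches nothing new, so (1) is exact in model $\mathbf{M_2}$.

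### 6.2 Few Kinds of Entries

The depth-$k$ game still has exponentially many states. We now reduce it to a game whose number of states does not depend on $m$, $n$ or $T$.

**Lemma 2.** *Suppose all rewards and slopes lie in $[0,1]$, and let $k,L\ge1$ be integers. Under full observability and exact access, we can compute a policy $\pi$ and a number $w$ with*
$$U(\pi)\ge w\ge\mathrm{OPT}_k-13T/L.$$
*The running time is a fixed polynomial in the size, times a tower of $O(k)$ exponentials with $kL$ on top. Under sampling access the same holds with probability $1-\delta$, at the cost of a factor polynomial in $\log(1/\delta)$.*

A token of level zero is described by what it pays. A token of level $j+1$ is described by what it pays and by the kinds of level-$j$ tokens that it produces. We round these descriptions to finitely many *colors*.

The obstacle is that probabilities must be accurate to order $1/T$, which seems to require a number of colors that grows with $T$. However, a color that some row teaches with probability much larger than $1/T$ can be taught at the outset, at little cost. All remaining probabilities are $O(1/T)$, and so they take boundedly many rounded values.

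*Proof.* **The colors.** Let $c_0(e)$ consist of $r_e$ and the slope of its row, both rounded down to multiples of $1/L$. There are at most $N_0=(L+1)^2$ such colors. Colors of different levels are regarded as distinct.

Suppose that $j<k$ and that $c_j$ takes at most $N_j$ values. Write $c_j(S)$ for the set of colors occurring in $S$. For each row $a$, compute a distribution $p_a$ within total variation distance $1/(LT)$ of the distribution of $c_j(S)$, where $S\sim D_a$.

Under exact access, we can compute $\Pr[c_j(S)\subseteq\sigma]$ for every set of colors $\sigma$, and inclusion-exclusion gives the distribution exactly. Under sampling access, the empirical distribution of $O\big((2^{N_j}+\log(mk/\delta))L^2T^2\big)$ fresh samples fails with probability at most $\delta/(mk)$. We assume below that no estimate fails.

Call a level-$j$ color *easy* if it occurs with probability at least $(kLN_j+1)/T$ under some $p_a$. Fix such a row $a$ as its *teacher*. The teacher's true probability of producing the color is at least $kLN_j/T$.

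Delete all easy colors from the random set described by $p_a$. Every nonempty outcome now has probability less than $(kLN_j+1)/T$. Round these probabilities down to multiples of $2^{-N_j}/(LT)$, and move the remaining mass to the empty set. The resulting distribution $q_a^j$ satisfies
$$d_{\mathrm{TV}}\big(q_a^j,\ \text{distribution of }c_j(S)\setminus\{\text{easy colors}\}\big)\le\frac2{LT}.\tag{2}$$
For $e$ in row $a$, define $c_{j+1}(e)=(c_0(e),q_a^j)$. The number of such colors is at most
$$N_{j+1}=N_0\big((kLN_j+1)\,L\,2^{N_j}\big)^{2^{N_j}}.$$
This bound depends only on $j$, $k$ and $L$.

**The reduced game.** A state is a set $X$ of colors. The initial state $X_1$ consists of all easy colors and all colors $c_j(d_a)$. In each round the robot picks a color in $X$ and is paid according to its rounded reward and slope. If the color has positive level, a set drawn from the distribution recorded in it is added to $X$.

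Let $W_t(X)$ be the optimal value from round $t$. It lies in $[0,2T]$ and is nondecreasing in $X$. There are at most $2^{N_0+\dots+N_k}$ states, so backward induction computes $W$ in the stated time.

**Comparison with the depth-$k$ game.** Let $V_t(P)$ be the optimal value of the depth-$k$ game from round $t$ with tokens $P$. Put $X(P)=X_1\cup\{c_j(e):(e,j)\in P\}$. We claim that
$$V_t(P)\le W_t(X(P))+6(T-t+1)/L.\tag{3}$$

Use backward induction, matching an optimal token $(e,j)$ with the color $c_j(e)$. Rounding the payment loses at most $2/L$. If $j=0$, neither state changes. If $j\ge1$, then $X(P)$ becomes $X(P)\cup c_{j-1}(S)$. Since $X(P)$ already contains the easy colors, (2) puts this transition within distance $2/(LT)$ of the reduced one. The expectations of $W_{t+1}$ therefore differ by at most $4/L$. This proves (3).

**The policy.** For a human state $K$, put $X(K)=\{c_j(e):e\in K,\ 0\le j\le k\}$.

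> **Algorithm 1: Near-Optimal Policy under Full Observability**
>
> 1. Compute the colors and solve the reduced game.
> 2. For each easy color in turn, play its teacher until the human knows an entry of that color, or the game ends.
> 3. In each remaining round $t$, find an optimal color for the reduced game in state $X(K_t)$. Play the row of an entry of $K_t$ that has this color.

Let $\tau\le T$ be the number of rounds spent in step 2. Then
$$\mathbb E\tau\le\sum_{j<k}N_j\cdot\frac T{kLN_j}=\frac TL.$$

Throughout step 3 we have $X(K_t)\supseteq X_1$, and the real payment is at least the rounded one. If the chosen color has level $j\ge1$, then $X(K_{t+1})\supseteq X(K_t)\cup c_{j-1}(S_t)$. If it has level zero, then $X(K_{t+1})\supseteq X(K_t)$. By (2), monotonicity of $W$ and backward induction, step 3 earns at least $W_t(X(K_t))-4(T-t+1)/L$ in expectation from round $t$ on.

Finally, $W_{\tau+1}(X_1)\ge W_1(X_1)-3\tau$. To see this, run an optimal reduced policy $\tau$ rounds late. Its last $\tau$ payments, each at most 2, are lost. Every other payment falls by at most $\tau/T$.

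Thus $U(\pi)\ge w$ for $w=W_1(X_1)-7T/L$. By (3), $w\ge\mathrm{OPT}_k-13T/L$. ∎

### 6.3 Design of an Approximation Scheme

**Theorem 2.** *There is an absolute constant $C$ such that, under full observability, the following hold for every $\varepsilon\in(0,1)$.*

*(a) Under exact access, a $(1-\varepsilon)$-approximation can be computed deterministically in time $\mathrm{tow}(C/\varepsilon)\cdot\mathrm{poly}(\text{size})$.*

*(b) Under sampling access, with rewards in $[0,1]$, a policy with $U(\pi)\ge\mathrm{OPT}-\varepsilon T$ can be computed with probability $1-\delta$ in time $\mathrm{tow}(C/\varepsilon)\cdot\mathrm{poly}(\text{size},\log(1/\delta))$.*

Part (b) follows directly from the two lemmas. For part (a) we must also handle rewards far above $\mathrm{OPT}/T$. These are necessarily rare, so we can replace them by slopes.

*Proof.* For (b), apply Lemmas 1 and 2 with $k=\lceil2/\varepsilon\rceil$ and $L=\lceil26/\varepsilon\rceil$, and use $\mathrm{OPT}\le T$.

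For (a), compute $\mathrm{OPT}_1\in[\mathrm{OPT}/2,\mathrm{OPT}]$ by Corollary 1. The cases $T=1$ and $\mathrm{OPT}_1=0$ are trivial. Otherwise, set
$$\rho=\frac\varepsilon{216},\qquad k=\Big\lceil\frac3\varepsilon\Big\rceil,\qquad L=\Big\lceil\frac{156}{\rho\varepsilon}\Big\rceil,\qquad M=\frac{4\,\mathrm{OPT}_1}{\rho T}.$$
Then $2\,\mathrm{OPT}\le\rho MT\le4\,\mathrm{OPT}$, and every default reward is at most $\mathrm{OPT}/T\le M$. Let $\eta_a=\Pr[Y_a>M]$ and $J_a=\mathbb E(Y_a-M)_+$.

**Large rewards are rare.** Consider playing row $a$ for $h=\lfloor T/2\rfloor\ge T/3$ rounds, and then playing the row of the best known entry. This shows that $\mathrm{OPT}\ge\frac T2M\big(1-(1-\eta_a)^h\big)$. Hence
$$\eta_a\sum_{s=0}^{h-1}(1-\eta_a)^s=1-(1-\eta_a)^h\le\rho.$$
In particular, each term of the sum is at least $1/2$. Counting only the excess over $M$ in the first lesson that exceeds $M$, the same policy gives $\mathrm{OPT}\ge\frac T2J_a\sum_{s<h}(1-\eta_a)^s$. It follows that
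$$T\eta_a\le6\rho,\qquad T^2J_a\le12\,\mathrm{OPT}.\tag{4}$$

**Replacing them by slopes.** Let $G'$ be the game with the same lessons, rewards $\min(r_e,M)$ and slopes $TJ_a$. By (4), its slopes are at most $6\rho M\le M$.

Let $Z_t$ be the amount by which the best reward in $S_t$ exceeds $M$, or zero if none does. The expected slope payments of any policy total $\mathbb E\sum_tZ_t(T-t)$. The real reward in round $t$ is at most the truncated reward plus $\sum_{s<t}Z_s$. Hence $\mathrm{OPT}(G')\ge\mathrm{OPT}$.

Divide all payments of $G'$ by $M$, and apply Lemmas 1 and 2. We obtain a policy $\pi$ whose value in $G'$ is at least $Mw$, where
$$Mw\ge\frac k{k+1}\mathrm{OPT}-\frac{13MT}L\ge\Big(1-\frac{2\varepsilon}3\Big)\mathrm{OPT}.$$

**Returning to the real game.** Let $\pi'$ follow $\pi$ through the first round $\sigma$ with $Z_\sigma>0$, if there is one, and then play the row of the best known entry. The robot can recognize this round, since an entry with reward above $M$ becomes known for the first time.

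After round $\sigma$, the policy $\pi'$ earns at least $M+Z_\sigma$ per round. This covers the truncated rewards of $\pi$ and the term $Z_\sigma(T-\sigma)$. Only the later terms are lost, and by (4),
$$\mathbb E\sum_{t>\sigma}Z_t(T-t)\le\big(T\max_a\eta_a\big)\cdot\frac{T^2}2\max_aJ_a\le36\rho\,\mathrm{OPT}.$$
Therefore $v=Mw-72\rho\,\mathrm{OPT}_1$ satisfies $(1-\varepsilon)\mathrm{OPT}\le v\le U(\pi')$.

In both parts $k=O(1/\varepsilon)$ and $L=O(1/\varepsilon^2)$, which gives the running time. ∎

## 7. Theory: Limits of Efficient Planning

We now show that both the approximation and the tower in Theorem 2 are needed. All games in this section have full observability and independent transfer.

### 7.1 Enforcing a Schedule

In a *scheduled game*, the rows are partitioned into nonempty groups $G_1,\dots,G_T$, and in round $t$ the robot must play a row of $G_t$. Some rows are learned at the start, and teaching is by independent transfer. The robot pays a penalty of 1 whenever it plays an unlearned row. Let $\Lambda$ be the minimum expected total penalty.

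**Lemma 3.** *Given a scheduled game and a rational $\delta\in(0,1)$, we can construct in polynomial time an ordinary game with independent transfer, and a number $B\le3T^4$, such that*
$$B-\Lambda-\delta\le\mathrm{OPT}\le B-\Lambda.$$

A small chance of teaching a very valuable row is worth more when more rounds remain. By trading this chance against immediate reward, we make each group the best choice in exactly one round.

*Proof.* A row $a\in G_b$ pays $T\big(T^2-(T-b)^2\big)$, plus 1 if it is learned. Add a prize row that teaches nothing, pays zero when unlearned, and pays $Q=6T^7/\delta$ when learned. Row $a\in G_b$ teaches the prize row independently with probability $J_a/Q$, where $J_a=2T(T-b)$.

Consider an auxiliary game in which the prize row never pays, but playing $a$ in round $t$ earns an extra $J_a(T-t)$. There, a row $a\in G_b$ played in round $t$ earns
$$T\big(T^2+(T-t)^2\big)-T(t-b)^2+\mathbf 1[a\text{ is learned}].$$
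Leaving the schedule costs at least $T$, while the indicator terms total at most $T$. So some optimal policy follows the schedule. Its value is $B-\Lambda$, where
$$B=\sum_{t=1}^T\Big(T\big(T^2+(T-t)^2\big)+1\Big)\le3T^4.$$

In the real game, the prize row pays at most $Q$ times the number of earlier rounds that taught it. In expectation this totals at most the extra payments of the auxiliary game. Hence $\mathrm{OPT}\le B-\Lambda$.

Conversely, follow an optimal scheduled policy until the prize row is learned, and then play the prize row. Credit all prize rewards to the round that taught it. Given the scheduled trajectory, the prize row is still unlearned at the start of round $t$ with probability at least $1-2T^3/Q$. In that event, the expected credit of round $t$ equals its auxiliary reward, which is nonnegative. Thus $\mathrm{OPT}\ge(1-2T^3/Q)(B-\Lambda)\ge B-\Lambda-\delta$. ∎

### 7.2 Exact Planning

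**Theorem 3.** *Under full observability and independent transfer, deciding whether $\mathrm{OPT}$ reaches a given threshold is PSPACE-complete. Unless P = NP, no algorithm computes a $(1-\varepsilon)$-approximation in time polynomial in the size and $1/\varepsilon$.*

*Proof.* The Bellman recursion has depth $T$, and its values have polynomially many bits over a common denominator. So it can be evaluated in polynomial space.

For hardness, take a quantified Boolean formula in conjunctive normal form, with $u$ universal variables. Each variable, in order, gets a group of two rows, one for each truth value. For an existential variable, both rows are learned at the start. For a universal variable neither is, and its group is preceded by a group with one learned row that teaches each of the two with probability $1/2$. At the end, each clause gets a group with one unlearned row. Every truth value that satisfies the clause teaches this row with certainty.

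A penalty is forced whenever neither value of a universal variable is taught. These penalties have expectation $u/4$. If the formula is true, the robot can avoid all others, so $\Lambda=u/4$.

Suppose the formula is false, and fix a winning strategy for the universal player. With probability $4^{-u}$, the value chosen by this strategy is the only one taught for each universal variable. In that event no penalty is forced, but the robot either plays an untaught value or leaves a clause unsatisfied. Hence $\Lambda\ge u/4+4^{-u}$. Lemma 3 with $\delta=4^{-u}/2$ completes the reduction.

When $u=0$, this is a reduction from satisfiability with a gap of $1/2$ and $\mathrm{OPT}\le3T^4$. That proves the second statement. ∎

### 7.3 The Dependence on the Accuracy

**Theorem 4.** *There is a constant $\gamma>0$ such that, unless FPT = W[1], no algorithm computes a $(1-\varepsilon)$-approximation in time $\mathrm{tow}(\varepsilon^{-\gamma})\cdot\mathrm{poly}(\text{size})$. This holds under full observability and independent transfer.*

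We use the W[1]-completeness of Clique [19]. If the existence of a $\kappa$-clique in a graph with $\nu$ vertices can be decided in time $g(\kappa)\nu^{O(1)}$, for a computable $g$, then FPT = W[1].

The robot will name the edges of a clique, and the game must check that their endpoints agree. The accuracy required by Lemma 3 is polynomial in $1/T$, so we want very few rounds. We make the robot repeat each of its claims modulo a random prime, which makes the claims exponentially shorter. After $\log^*\nu$ repetitions, they are short enough to check directly.

*Proof.* Take a graph on $\{0,\dots,\nu-1\}$ with at least one edge, where $\nu$ is large and $3\le\kappa\le\nu$. Let $d=\log^*\nu$. We build a scheduled game in stages $0,\dots,d$, followed by a final check.

A *slot* is a group whose rows are named by tuples of nonnegative integers, called *fields*. A *test* names two fields in different slots of one stage. It passes if the rows played agree on those fields. Rows are initially unlearned unless stated otherwise.

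**Stage 0.** For each $i<j$ in $[\kappa]$, there is a slot whose rows are the ordered pairs of adjacent vertices. These rows are all learned. The two fields stand for the $i$-th and $j$-th vertices of the clique. There is a test for every two fields that stand for the same vertex. All tests can be passed if and only if a $\kappa$-clique exists. All fields are below $2^{b_0}$, where $b_0=\lceil\log\nu\rceil$.

**Stage $\ell+1$.** Suppose the fields of stage $\ell$ are below $2^{b_\ell}$. Let $P$ consist of the first $400d^2b_\ell$ primes. The stage has the following groups, in order.

- A group with one learned row, which teaches each row of the next group with probability $1/(20db_\ell)$.
- A *prime slot*, with a row $(p)$ for each $p\in P$.
- For each slot of stage $\ell$, a *copy slot*. If the original has $f$ fields, the copy has a row $(p,z_1,\dots,z_f)$ for every $p\in P$ and $0\le z_1,\dots,z_f<p$. Row $(x_1,\dots,x_f)$ of the original teaches with certainty the rows $(p,\,x_1\bmod p,\,\dots,\,x_f\bmod p)$, for all $p\in P$.

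We test the first field of every copy slot against the prime slot. For each test of stage $\ell$, we also test the two corresponding residues.

**The final check.** For each test of stage $d$, on fields $x$ and $x'$, and each $0\le z<2^{b_d}$, add a group with one row. This row is taught with certainty by the rows of the first slot with $x\ne z$, and by the rows of the second slot with $x'=z$. All the rows for this test are learned if and only if $x=x'$.

*Case 1: there is a clique.* The robot names it in stage 0. In each later stage it plays a learned prime $p$, or any prime if none is learned, and then plays the true residues modulo $p$. All tests pass. A penalty occurs only when no prime is learned, which has probability at most $e^{-20d}$ per stage. So $\Lambda\le1/20$.

*Case 2: there is no clique.* Some test of stage 0 fails. Suppose that a test of stage $\ell<d$ fails, with values $x\ne x'$. At most $b_\ell$ primes divide $x-x'$. The primes are taught after $x$ and $x'$ are fixed, so with probability at least $1-1/(20d)$ none of these divisors is taught.

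In that event, suppose the robot pays no penalty in stage $\ell+1$. Then it plays a taught prime $p$, and in each copy slot it plays true residues modulo that row's first field. If some first field differs from $p$, a test fails. Otherwise, the test of $x\bmod p$ against $x'\bmod p$ fails.

By a union bound over the stages, with probability at least $19/20$ the robot either pays a penalty or fails a test of stage $d$. In the latter case it pays in the final check. So $\Lambda\ge19/20$.

**Size.** The $i$-th prime is at most $i^2$ for $i\ge2$. So we may take $b_{\ell+1}=\lfloor2\log b_\ell+\beta\rfloor$, where $\beta=4\log d+19$. Let $y_0=\log\nu$ and $y_{\ell+1}=\max(1,\log y_\ell)$. Since $2\log(2+2\beta)\le\beta$, induction gives $b_\ell\le2y_\ell+2\beta$.

Hence $2^{b_\ell}=(\log\nu)^{O(1)}$ for $\ell\ge1$. A slot has at most $d+2$ fields, so it has $\nu^{O(1)}$ rows. Also $y_d=1$, so $2^{b_d}=O(d^8)$. Each stage has at most $\kappa^2+d$ slots and $\kappa^3+d(\kappa^2+d)$ tests. Therefore $T=(\kappa+d)^{O(1)}$, and the game can be built in time $\nu^{O(1)}$.

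**Conclusion of the proof.** Apply Lemma 3 with $\delta=1/10$. Then $\mathrm{OPT}\ge B-0.15$ in Case 1, and $\mathrm{OPT}\le B-0.95$ in Case 2. Since $B\le3T^4$, a $(1-\varepsilon)$-approximation separates the cases whenever $\varepsilon\le1/(6T^4)$. We may therefore take $\varepsilon=(\kappa+d)^{-C'}$ for an absolute constant $C'$. With $\gamma=1/(2C')$,
$$\mathrm{tow}(\varepsilon^{-\gamma})=\mathrm{tow}\big(\sqrt{\kappa+d}\big)\le\mathrm{tow}\big(\sqrt{2\kappa}\big)+\mathrm{tow}\big(\sqrt{2d}\big).$$
The last term is at most $\nu$ for large $\nu$. An algorithm with the stated running time would thus decide Clique in time $g(\kappa)\nu^{O(1)}$. ∎

## 8. Discussion

**Observability.** The experiment in [1] found no significant effect of observability on team performance in its task. With correlated transfer, observability determines what can be computed in the worst case. For explicitly listed lessons, it separates an approximation scheme (Theorem 2) from the absence of any constant factor (Theorem 1).

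**Learning from robot action.** In model $\mathbf{M_1}$ of [1], the lesson arrives before the human responds. Suppose that $e$ is her best known entry in row $a$. The expected reward of playing $a$ is then the expected maximum of $r_e$ and the rewards of row $a$ in the lesson. This quantity is nondecreasing in $r_e$ and can be computed under exact access. Substituting it for $r_e$ gives an equivalent game with our timing. So Corollary 1 and Theorem 2(a) also apply to this model, provided the robot observes $K_t$.

**Practical use.** The tower makes Theorem 2 a statement about computational complexity. Recursion (1) is the algorithm to implement. It needs only the distribution of the best reward that each action teaches, which is much less than a full graphical model. We have not evaluated it with users.

## 9. Conclusion

We studied a robot whose actions teach its teammate about other actions. When the robot observes her knowledge, and lessons depend only on the action played, short chains of teaching capture almost all of the reward. This yields an approximation scheme for arbitrary patterns of transfer. Under standard complexity assumptions, the scheme cannot be made exact, cannot avoid a tower in $1/\varepsilon$, and cannot dispense with observability.

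Three questions remain. Lemma 1 needs lessons that do not depend on what the human already knows, so it does not cover prerequisites. Theorem 1 uses correlated lessons, and leaves open the best ratio for independent transfer under partial observability. Finally, Theorem 4 concerns polynomials of fixed degree, and does not exclude a running time such as $\text{size}^{\mathrm{poly}(1/\varepsilon)}$.
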